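# Minimax causal inference with infinite-mean outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

An average treatment effect can exist when neither potential outcome has a mean. I derive its efficiency bound under unconfoundedness, overlap, and a known bound on the $s$th moment of the individual effect, $s>1$. The bound is the exact asymptotic minimax half-width of an equal-tailed confidence interval. It holds around every infinite-variance baseline whose conditional densities are unimodal and uniformly tight about their modes, provided, when $s<2$, that the baseline has heavier tails than the effect. No tail index need exist. A doubly robust interval that uses no tail parameter has uniform asymptotic coverage over all outcome laws when the propensity score is known or the nuisance errors obey a product condition. Under mild further conditions it attains the bound for power tails whose index varies across units and time. If the largest index $\xi$ exceeds $\max(1/2,1/s)$, the optimal rate is $n^{-(1-1/s)/(1+2\xi-2/s)+o(1)}$, including when $\xi\ge1$. For power tails, the usual product rule for nuisance errors fails from $\xi=1$ onward, and I determine its optimal replacement.

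## 1 Introduction

Efficiency theory for the average treatment effect (ATE) rests on the variance bound of Hahn (1998), which is infinite once the tail index $\xi$ of the outcome exceeds $1/2$. Ardakani (2026) studies the resulting breakdown of standard inference, proposes downweighting extreme outcomes when $\xi<1$, and lists infinite means as an open problem. Methods that estimate each arm's mean cannot resolve it. Under moment bounds alone their best rate is essentially $n^{-(1-\xi)}$ (Devroye et al., 2016), and for $\xi>1$ their targets do not exist. This also limits Pareto extrapolation (Peng, 2001) and the sharp mean estimators of van Parys and Zwart (2026).

The ATE itself does not need those means. Simons (1977) showed that the expectation of an integrable sum of two variables depends only on their marginals. Causal work on heavy tails has taken other routes. Athey et al. (2023) obtain efficient estimators under a parametric model for the effect, such as a constant shift. Deuber et al. (2024) target extreme quantiles. Chen et al. (2026) describe studentized statistics when a few units dominate. To my knowledge, neither the optimal rate nor an efficiency bound is known for a heterogeneous effect on infinite-mean outcomes.

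I place the moment condition on the individual effect and prove three results. First, I find the exact asymptotic minimax precision around unimodal infinite-variance baselines, without regular variation. Second, I construct one interval that, given adequate nuisance estimates, is asymptotically valid for all outcome laws and efficient for heterogeneous power tails. The effect bound is what removes the obstruction of Bahadur and Savage (1956). Third, I compute the rate for power tails, give closed-form constants for bounded and square-integrable effects, and find the limits of double robustness.

The optimality criterion is that of Huber (1968). Pairing a bias-aware linear estimator with a hardest two-point problem follows Donoho (1994) and Armstrong and Kolesár (2018). The main new step is Lemma 1, which shows that both sides of this pairing have regular near-solutions, uniformly over all unimodal laws.

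## 2 Treatment effects without outcome moments

We observe $(X_i,W_i,Y_i)$, $i\le n$, where $W\in\{0,1\}$ and $Y=Y(W)$. The covariate $X$ may include calendar time. Write
$$e(x)=\mathbb P(W=1\mid X=x),\qquad a=\sqrt{e(1-e)},\qquad \tau=Y(1)-Y(0),\qquad \theta=\mathbb E\tau .$$
Fix known constants $s\in(1,\infty]$, $B>0$ and $\eta\in(0,1/2)$, and let $1/q=1-1/s$.

**Assumption 1.** (a) Units are i.i.d. and $\{Y(0),Y(1)\}\perp W\mid X$. (b) $\eta\le e(X)\le1-\eta$. (c) $\|\tau\|_s\le B$.

Let $F_w(\cdot\mid x)$ be the distribution function of $Y$ given $W=w$ and $X=x$. Since $\tau=\int(1\{Y(0)\le y\}-1\{Y(1)\le y\})\,dy$, Fubini's theorem gives the conditional form of Simons's identity,
$$\theta=\mathbb E\int\{F_0(y\mid X)-F_1(y\mid X)\}\,dy. \tag{1}$$
Thus $\theta$ is identified.

An efficiency bound is local to a reference law. A *baseline* consists of a law for $(X,Y_*)$ and a propensity score satisfying Assumption 1(b).

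**Assumption 2.** (a) Given $X=x$, $Y_*$ has a density that is nondecreasing to the left of a point $m(x)$ and nonincreasing to its right. (b) With $Z=(Y_*-m(X))/a(X)$, $\sup_x\mathbb P(|Z|>y\mid X=x)\to0$ as $y\to\infty$. (c) With $v(M)=\mathbb E\min(Z^2/M^2,1)$, $M^{s\wedge2}v(M)\to\infty$ as $M\to\infty$.

For $s\ge2$, part (c) says only that $\mathbb EZ^2=\infty$. The tails may be arbitrarily heavy and may differ across values of $x$.

**Definition 1.** The neighborhood $\mathcal P_*$ consists of the laws that satisfy Assumption 1, share the baseline's covariate law and propensity score, and admit a coupling with $(X,Y_*)$ such that $\|Y(0)-Y_*\|_s\le B$. Fix $p\in(0,1/2)$, and let $z$ be the upper $p$-quantile of the standard normal distribution $\Phi$. The minimax half-width $R_n(\mathcal P)$ of a class $\mathcal P$ is the infimum of those $\chi$ for which some estimator satisfies
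$$\mathbb P(\hat\theta>\theta+\chi)\le p\quad\text{and}\quad\mathbb P(\hat\theta<\theta-\chi)\le p\qquad\text{throughout }\mathcal P.$$

Define
$$\omega_n=\inf_g\Big\{\frac z{\sqrt n}\|g(X,Z)\|_2+B\|1-g'(X,Z)\|_q\Big\}. \tag{2}$$
Here $g$ is measurable and locally absolutely continuous in its second argument, and $g'$ is the derivative in that argument. Define also $M_n$ and $r_n$ by
$$zM_n=B\sqrt n\,v(M_n)^{1/2-1/s},\qquad r_n=B\,v(M_n)^{1-1/s}. \tag{3}$$
Because $v(M)$ is nonincreasing and $M^2v(M)$ is nondecreasing, $Mv(M)^{1/s-1/2}$ increases continuously from $0$ to $\infty$. Hence $M_n$ is unique and tends to infinity.

**Theorem 1.** *Under Assumption 2,*
$$R_n(\mathcal P_*)/\omega_n\to1 .$$
*Moreover, $c_sr_n\le\omega_n\le2r_n$, where $c_s>0$ depends only on $s$.*

**Remark 1.** With finite variance, the choice $g=Z-\mathbb E[Z\mid X]$ in (2) gives the half-width implied by Hahn's bound at the baseline. With infinite variance, (2) lets the outcome be transformed and charges for the part of the effect that the transformation loses. The lower bound applies to all estimators, including those that know the baseline and the propensity score.

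### 2.1 Duality and the minimax bound

Call a measure $\Lambda(dx,du)=P_X(dx)f_x(u)\,du$ *admissible* if $f_x$ is nonincreasing in $|u|$ on each half-line and $\int(u^2\wedge1)\,d\Lambda=1$. It need not be finite. Put
$$\mathcal C_\Lambda(g)=\|g\|_{2,\Lambda}+\|1-g'\|_{q,\Lambda}.$$
For $h$ with $uh(x,u)\ge0$, define
$$t_h(x,u)=\frac1{f_x(u)}\int_u^\infty hf_x\quad(u>0),\qquad t_h(x,u)=\frac1{f_x(u)}\int_{-\infty}^u|h|f_x\quad(u<0),$$
with $0/0=0$. Call $h$ *feasible* if $\|h\|_{2,\Lambda}\le1$ and $\|t_h\|_{s,\Lambda}\le1$. For feasible $h$, and $g$ of finite cost with $g(x,0)=0$, Fubini's theorem and Hölder's inequality give
$$\int uh\,d\Lambda=\int gh\,d\Lambda+\int(1-g')\,t_h\,d\Lambda\le\mathcal C_\Lambda(g). \tag{4}$$
Let $\mathcal G_K$ be the set of $g\in C^2(\mathbb R)$ with $g(u)=u$ for $|u|\le1/K$, $g'(u)=0$ for $|u|\ge K$, and $|g''|\le K$.

**Lemma 1.** *For every $\varepsilon>0$ there is an integer $K=K(\varepsilon,s)$ with the following property. For every admissible $\Lambda$ there are a function $g$ with all $g(x,\cdot)\in\mathcal G_K$, and a feasible $h$ with $|h|\le K$ and bounded support in $u$, such that*
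$$\mathcal C_\Lambda(g)\le\int uh\,d\Lambda+\varepsilon\le2+\varepsilon .$$

*Proof.* Absorb the sign of $u$ into the label $x$, so that $u>0$. Norms refer to $\Lambda$. I use repeatedly that each $f_x$ is a mixture of indicators of intervals $(0,b)$.

*Duality.* Fix a large $N$, and choose $R$ with $\Lambda(u>R)\le N^{-4}$. Let $\mathcal H$ be the set of $h$ with $0\le h\le N^21\{u\le R\}$ and $\|h\|_2\le1$. It is convex and weakly compact in $L^2(\Lambda)$. For bounded $\rho\ge0$ in $L^q(\Lambda)$, set $g_\rho(x,u)=u-\int_0^u\rho(x,y)\,dy$ and
$$L(h,\rho)=\int g_\rho h\,d\Lambda+\|\rho\|_q=\int uh\,d\Lambda-\int\rho\,t_h\,d\Lambda+\|\rho\|_q .$$
This is affine and weakly continuous in $h$ and convex in $\rho$. The minimax theorem of Fan (1953) gives $\max_h\inf_\rho L=\inf_\rho\max_hL$. Call this value $d$.

The infimum over $\rho$ equals $\int uh\,d\Lambda$ if $\|t_h\|_s\le1$, and $-\infty$ otherwise. So $d=\int uh\,d\Lambda$ for some feasible $h\in\mathcal H$. Taking $\rho=1\{u>1\}$ shows $d\le2$. Now choose $\rho$ with
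$$A+\|\rho\|_q\le d+1/N,\qquad A=\max_{\tilde h\in\mathcal H}\int g_\rho\tilde h\,d\Lambda\ge0.$$

*Truncating the range.* Let $g_1=(g_\rho\vee0)\wedge N$. If $g_11\{u\le R\}$ has $L^2$ norm at least $1/N$, its normalization belongs to $\mathcal H$, so that norm is at most $A$. Therefore
$$\|g_1\|_2\le A+2/N\le5,\qquad \Lambda(g_\rho\ge N)\le25/N^2.$$
The function $\rho_1=1-g_1'$ equals $\rho$ where $0<g_\rho<N$ and equals $1$ almost everywhere else. Convexity gives $\rho^q\ge1-qg_\rho'$. Also, for every $b$,
$$\int_0^b1\{g_\rho\le0\}\,g_\rho'\,du=g_\rho(x,b)\wedge0\le0 .$$
Mixing over $b$ gives $\int_{\{g_\rho\le0\}}\rho^q\,d\Lambda\ge\Lambda(g_\rho\le0)$. Hence $\|\rho_1\|_q^q\le\|\rho\|_q^q+25/N^2$.

*Truncating the domain.* Let $g_2=g_1\wedge(N^3-u)_+$ and $\rho_2=1-g_2'\ge0$. Then $0\le g_2\le g_1$, and $g_2=g_1$ below $N^3-N$. On $[N^3-N,N^3]$ we have $\rho_2^q\le\rho_1^q+2^q$. Beyond $N^3$ we have $\rho_2^q=1\le\rho_1^q+qg_1'$, and the mixture representation gives $\int_{N^3}^\infty g_1'f_x\le Nf_x(N^3)$. Admissibility implies $\int f_x(u)P_X(dx)\le1/(u-1)$ for $u>1$. Thus
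$$\|\rho_2\|_q^q\le\|\rho\|_q^q+C_qN^{-2}.$$

*Smoothing.* For $\sigma\in(0,1]$ define the delayed function
$$g^\sigma(x,u)=u-\int_0^{(u-\sigma)_+}\rho_2(x,y)\,dy.$$
Since $f_x$ is nonincreasing, $\|1-(g^\sigma)'\|_q\le\|\rho_2\|_q$. Also $g_2\le g^\sigma\le(N+1)(u\wedge1)$, and $g^\sigma-g_2$ is the integral of $\rho_2$ over $[(u-\sigma)_+,u]$. Consequently
$$\|g^\sigma\|_2^2-\|g_2\|_2^2\le2(N+1)\int\rho_2\,t\,d\Lambda,\qquad t(x,y)=\frac1{f_x(y)}\int_y^{y+\sigma}(u\wedge1)f_x(u)\,du .$$
Here $t\le\sigma$ and $\int t\,d\Lambda=\int(u\wedge1)(u\wedge\sigma)\,d\Lambda\le1$, so $\|t\|_s\le\sigma^{1/q}$. The difference is therefore at most $2(N+1)\|\rho_2\|_q\,\sigma^{1/q}$.

Let $g$ be the average of $g^\sigma$ against a smooth probability density supported in $[\delta,2\delta]$. It equals $u$ on $[0,\delta]$, is constant beyond $N^3+2\delta$, and has second derivative bounded in terms of $N$ and $\delta$. Take $N$ large and then $\delta$ small, both depending only on $(\varepsilon,s)$. Convexity of the norms gives $\mathcal C_\Lambda(g)\le d+\varepsilon$. ∎

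From now on write $v_n=v(M_n)$ and $U=Z/M_n$. Let $\Lambda_n$ be the law of $(X,U)$ divided by $v_n$. It is admissible. Rescaling (2) and using (3) and Assumption 2(c),
$$\omega_n=r_n\inf_g\mathcal C_{\Lambda_n}(g),\qquad r_n=zM_n\sqrt{v_n/n},\qquad \gamma_n:=\frac z{\sqrt{nv_n}}=\frac B{M_nv_n^{1/s}}\to0. \tag{5}$$

**Lemma 2.** *Fix $K$, suppose all $g(x,\cdot)\in\mathcal G_K$, and let $k$ be $g^2$ or $|1-g'|^q$. Let $U'=\lambda(U+D/M_n)$, where the random variables $\lambda,D$ satisfy $\|\lambda-1\|_\infty=o(1)$ and $\|D\|_{s\wedge2}=O(1)$. Then $\mathbb E|k(X,U')-k(X,U)|=o(v_n)$, uniformly in $g$, $\lambda$ and $D$.*

*Proof.* The function $k$ is bounded and Lipschitz, with $|k'(x,u)|\le C|u|1\{|u|\le K\}$. Hence
$$|k(x,u+y)-k(x,u)|\le C(|y|\wedge1)\{(|u|\wedge1)+(|y|\wedge1)\}.$$
For $\lambda$ near $1$, also $|k(x,\lambda u)-k(x,u)|\le C|\lambda-1|(u^2\wedge1)$. Now $\mathbb E(U^2\wedge1)=v_n$ and $\mathbb E\{(D/M_n)^2\wedge1\}=O(M_n^{-(s\wedge2)})=o(v_n)$. The Cauchy–Schwarz inequality finishes the proof. ∎

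The next lemma is a one-dimensional form of the known comparison between transport distances and negative Sobolev norms; see Peyre (2018) for $s=2$.

**Lemma 3.** *Let $f$ be a density that is positive on an interval and zero elsewhere. Let $F_0,F_1$ be distribution functions on that interval with densities at least $(1-\delta)f$, and let $Q_0,Q_1$ be their quantile functions. Then*
$$\|Q_1-Q_0\|_{L^s(0,1)}\le(1-\delta)^{-1}\|(F_0-F_1)/f\|_{L^s(f)} .$$

*Proof.* Let $s<\infty$ and $\Delta=|F_0-F_1|$, and let $I_t$ be the interval between $Q_0(t)$ and $Q_1(t)$. For $y\in I_t$,
$$\Delta(y)=|F_0(y)-t|+|F_1(y)-t|\ge(1-\delta)\int_{I_t}f .$$
Hölder's inequality gives $|I_t|^s\le(\int_{I_t}f)^{s-1}\int_{I_t}f^{1-s}$. Therefore $(1-\delta)^{s-1}|I_t|^s\le\int_{I_t}(\Delta/f)^{s-1}$. Integrate over $t$, noting that $\{t:y\in I_t\}$ has length $\Delta(y)$. The case $s=\infty$ follows by taking limits. ∎

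*Proof of Theorem 1.* **Order of $\omega_n$.** Clipping $u$ to $[-1,1]$ has cost at most $2$. For the reverse bound, take an interval of length $l\le1$. Either $\int|1-g'|\ge l/8$ on it, and then $\int|1-g'|^q\ge8^{-q}l$; or $g$ is within $l/8$ of a line of slope one, and then $\int g^2\ge l^3/128$. Thus, for every $b>0$,
$$\int_0^b(g^2+|1-g'|^q)\,du\ge c\int_0^b(u^2\wedge1)\,du,$$
and likewise on the negative half-line. Mixing over $b$ and $x$ gives $\mathcal C_{\Lambda_n}(g)\ge c\wedge1$.

**A centered score.** Fix $\varepsilon\in(0,1)$. Take $g,h$ from Lemma 1 for $\Lambda_n$, and set $d_n=\int uh\,d\Lambda_n$. Choose $b_n\to\infty$ with $b_n=o(M_nv_n^{1/(s\wedge2)})$, and define
$$S=h\,1\{|Z|>b_n\}-j(X)1\{|Z|\le b_n\},\qquad j(x)=\frac{\mathbb E[h1\{|Z|>b_n\}\mid X=x]}{\mathbb P(|Z|\le b_n\mid X=x)} .$$
Then $\mathbb E[S\mid X]=0$. Assumption 2(b) and Cauchy–Schwarz give $j(x)^2\le o(1)\,\mathbb E[h^2\mid X=x]$ uniformly in $x$. In particular, $|S|\le K$ for large $n$.

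Let $f_x$ now denote the conditional density of $U$, and put $T(x,u)=f_x(u)^{-1}\int_u^\infty Sf_x$. The zero conditional mean and the monotonicity of $f_x$ give $|T|\le t_h+Kb_n/M_n$. Replacing $h$ by $S$ changes $\int uh\,d\Lambda_n$ by $O(b_n/(M_n\sqrt{v_n}))$. Hence
$$\|S\|_{2,\Lambda_n}\le1+o(1),\qquad\|T\|_{s,\Lambda_n}\le1+o(1),\qquad\int uS\,d\Lambda_n=d_n+o(1). \tag{6}$$
Because $S$ is centered, the identity in (4) holds with $(S,T)$ in place of $(h,t_h)$ for every function of finite cost, whatever its value at zero. It follows that
$$d_n-o(1)\le\omega_n/r_n\le\mathcal C_{\Lambda_n}(g)\le d_n+\varepsilon . \tag{7}$$

**Lower bound.** Fix $\zeta\in(0,1)$. Under $P_\pm$, let $(Y(w)-m(X))/(a(X)M_n)$ have conditional density
$$f_x(u)\Big\{1\pm\zeta\gamma_n\frac{w-e(x)}{a(x)}S(x,u)\Big\}. \tag{8}$$
Given $X$, generate $Y(0)$, $Y(1)$ and $Y_*$ from one uniform variable through their quantile functions, and draw $W$ independently with probability $e(X)$.

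The factor in braces tends to one uniformly. The two distribution functions in (8) differ by $\pm\zeta\gamma_nTf_x/a$. Lemma 3, (5) and (6) give
$$\|\tau\|_s\le(1+o(1))\,\zeta\gamma_nM_nv_n^{1/s}=(\zeta+o(1))B.$$
The same bound holds for $Y(0)-Y_*$. So $P_\pm\in\mathcal P_*$ for large $n$. By (1), their effects are $\pm\theta_n$, where
$$\theta_n=\zeta\gamma_nM_n\mathbb E[US]=\zeta r_n(d_n+o(1)).$$

Relative to the law with $Y(0)=Y(1)=Y_*$, one observation has density $1\pm H$, where $H=\zeta\gamma_n(W-e)S/a$. Under that law, $\mathbb EH=0$, $\|H\|_\infty\to0$, and $n\mathbb EH^2\le\zeta^2z^2+o(1)$. Pass to a subsequence on which $n\mathbb EH^2\to\sigma^2$. Taylor's theorem and Lindeberg's theorem give
$$\sum_{i\le n}\log\frac{1+H_i}{1-H_i}\Rightarrow N(\pm2\sigma^2,4\sigma^2)\quad\text{under }P_\pm .$$
By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-\sigma)-o(1)$. This eventually exceeds $2p$, since $\sigma<z$. An estimator with half-width $\chi<\theta_n$ would yield the test $1\{\hat\theta>0\}$, with both errors at most $p$. Hence $R_n(\mathcal P_*)\ge\zeta r_n(d_n-o(1))$.

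**Upper bound.** Let $\hat\theta$ be the sample mean of
$$\psi=\frac{W-e(X)}{a(X)^2}G(X,Y),\qquad G(x,y)=a(x)M_n\,g\Big(x,\frac{y-m(x)}{a(x)M_n}\Big).$$
Then $\mathbb E\psi=\mathbb E[G(X,Y(1))-G(X,Y(0))]$. For $t\in[0,1]$ put $U_t=(Y(0)+t\tau-m(X))/(a(X)M_n)$. Hölder's inequality and Lemma 2 give, uniformly over $\mathcal P_*$,
$$|\theta-\mathbb E\psi|=\Big|\int_0^1\mathbb E[\tau\{1-g'(X,U_t)\}]\,dt\Big|\le r_n\{\|1-g'\|_{q,\Lambda_n}+o(1)\},$$
$$\mathbb E\psi^2=M_n^2\,\mathbb E[(1-e)g(X,U_1)^2+e\,g(X,U_0)^2]=M_n^2v_n\{\|g\|_{2,\Lambda_n}^2+o(1)\}. \tag{9}$$
So $z(\hat\theta-\mathbb E\psi)/r_n$ is a sum of independent centered terms bounded by $O(\gamma_n)$. Its variance is at most $\|g\|_{2,\Lambda_n}^2+o(1)$, and $\|g\|_{2,\Lambda_n}\le3$.

Apply Lindeberg's theorem along subsequences of laws. Each one-sided deviation of $\hat\theta-\mathbb E\psi$ beyond $r_n(\|g\|_{2,\Lambda_n}+\varepsilon)$ has probability at most $\Phi(-z(1+\varepsilon/3))+o(1)$, uniformly over $\mathcal P_*$. This is eventually below $p$. Thus $R_n(\mathcal P_*)\le r_n(d_n+3\varepsilon)$ for large $n$.

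Combine both bounds with (7) and $\omega_n\ge c_sr_n$, and let $\varepsilon\to0$ and $\zeta\to1$. ∎

### 2.2 A doubly robust interval that adapts to the tails

The preceding estimator knows the baseline. The following one selects its transformation from the data. It takes as inputs a propensity estimate $\hat e\in[\eta,1-\eta]$ and conditional distribution estimates $\hat F_w$, fitted on separate data and treated as fixed. Put $\ell=\log n$ and $\hat a=\sqrt{\hat e(1-\hat e)}$.

*Step 1: candidate scores.* Fix a sequence in $\bigcup_K\mathcal G_K$ containing a $C^1$-dense subset of each $\mathcal G_K$. A candidate is a pair $(g,M)$, where $g$ is among the first $\lceil\ell\rceil$ terms and $M\in[1,n]$ is an integer power of $1+1/\ell$. Set
$$G(x,y)=\hat a(x)M\,g\Big(\frac y{\hat a(x)M}\Big),\qquad \hat\mu_w(x)=\int G(x,y)\,\hat F_w(dy\mid x).$$
Form the augmented score of Robins et al. (1994) and a local bound on the lost effect:
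$$\psi=\hat\mu_1-\hat\mu_0+\frac{W-\hat e}{\hat a^2}\{G(X,Y)-\hat\mu_W\},\qquad\bar\rho=\sup_{|u-Y/(\hat aM)|\le1/\ell}|1-g'(u)| .$$
They obey the known bounds $|\psi|\le b_\psi:=(1+1/\eta)M\|g\|_\infty$ and $\bar\rho\le\|1-g'\|_\infty$.

*Step 2: selection.* Reserve $\lceil n/\ell\rceil$ observations, leaving $n_1$. For a variable $V\in[0,b]$ with average $\bar V$ over the reserved sample, let $\mathbb U[V]=(1+2/\ell)\bar V+b\ell^4/n$. Select a candidate that minimizes
$$\chi(g,M)=z\sqrt{\mathbb U[\psi^2]/n_1}+B\,\mathbb U[\bar\rho^{\,q}]^{1/q}+\|1-g'\|_\infty\,\Psi(\eta M/\ell). \tag{10}$$
Here $\Psi(y)=B(B/y)^{s-1}$ if $s<\infty$, and $\Psi(y)=B1\{y<B\}$ if $s=\infty$. Call the minimum $\hat\chi$.

*Step 3: averaging.* Let $\hat\theta$ be the mean of the selected score over the other $n_1$ observations. Report $\hat\theta\pm\hat\chi$.

Let $\mu_w(x)=\mathbb E[G(X,Y(w))\mid X=x]$. Fix a sequence $\delta_n\to0$ and a constant $C$. The nuisance conditions, imposed for every candidate and both arms, are
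$$\sqrt n\,\|\hat e-e\|_2\,\|\hat\mu_w-\mu_w\|_2\le\delta_n\|\psi\|_2, \tag{11}$$
$$\|\hat e-e\|_\infty\le\delta_n,\qquad\|\hat\mu_w\|_2\le C\|\mu_w\|_2+\delta_n\|G(X,Y(w))\|_2 . \tag{12}$$
Condition (11) is the usual product condition, measured on the scale of the score. If $e$ is known, both conditions hold with $\hat e=e$ and $\hat F_w$ a point mass at zero.

Let $\omega_n^0$ be the infimum in (2) over functions that do not depend on $x$ and vanish at zero.

**Theorem 2.** *(i) Uniformly over all laws satisfying Assumption 1 and (11),*
$$\mathbb P(\hat\theta>\theta+\hat\chi)\le p+o(1),\qquad\mathbb P(\hat\theta<\theta-\hat\chi)\le p+o(1).$$

*(ii) Suppose Assumption 2 holds and $\|m(X)\|_{s\wedge2}<\infty$. If $s\le2$, suppose also that $M^{s_0}v(M)\to\infty$ for some $s_0<s$. Then, for every $\varepsilon>0$,*
$$\mathbb P\{\hat\chi\le(1+\varepsilon)\omega_n^0\}\to1,$$
*uniformly over the laws in $\mathcal P_*$ satisfying (12). Always $\omega_n^0\le2\omega_n/c_s$. If $Z$ is independent of $X$, then $\omega_n^0/\omega_n\to1$.*

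*Proof.* There are $O(\ell^3)$ candidates. For $V\in[0,b]$ and large $n$, Bernstein's inequality gives $|\bar V-\mathbb EV|\le\mathbb EV/\ell+b\ell^3/n$ with probability at least $1-2/n$. So, with probability $1-O(\ell^3/n)$, all variables used in (10) satisfy
$$\mathbb EV\le\mathbb U[V]\le(1+4/\ell)\,\mathbb EV+2b\ell^4/n . \tag{13}$$
Condition on a reserved sample for which (13) holds.

(i) If $|\tau|\le\eta M/\ell$, the segment between $Y(0)$ and $Y(1)$ lies within $\hat aM/\ell$ of the observed $Y$. Also $\mathbb E[|\tau|1\{|\tau|>y\}]\le\Psi(y)$. Hence $|\theta-\mathbb E(\mu_1-\mu_0)|$ is at most the sum of the last two terms of (10). Next,
$$\mathbb E\psi-\mathbb E(\mu_1-\mu_0)=\mathbb E\Big[(\hat e-e)\Big\{\frac{\hat\mu_1-\mu_1}{\hat e}+\frac{\hat\mu_0-\mu_0}{1-\hat e}\Big\}\Big]. \tag{14}$$
By (11), this is $o(1)$ times the first term of (10).

It remains to bound one-sided deviations of $\hat\theta-\mathbb E\psi$ beyond $(z-o(1))\sqrt{\mathbb U[\psi^2]/n_1}$. If $\operatorname{Var}\psi\ge b_\psi^2\ell/n$, the Berry–Esseen error is $O(\ell^{-1/2})$, and each probability is at most $p+o(1)$. Otherwise, Chebyshev's inequality and $\mathbb U[\psi^2]\ge b_\psi^2\ell^4/n$ bound it by $O(\ell^{-3})$.

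(ii) If $s>2$, the inequality $v(M)\ge cM^{-2}$ for $M\ge1$ and (3) give $cn^{1/4}\le M_n\le C\sqrt n$. If $s\le2$, they are replaced by $c\sqrt n\le M_n\le Cn^{1/s}$. In both cases the hypotheses make $\gamma_n$ polynomially small in $n$. Thus $\ell^4/n=o(v_n)$, and some candidate level satisfies $M/M_n\to1$. For this level, $\Psi(\eta M/\ell)/r_n=O((\ell\gamma_n)^{s-1})=o(1)$ when $s<\infty$. When $s=\infty$, the term eventually vanishes.

Apply Lemma 1 and (4) to the marginal law of $U$ divided by $v_n$, which is admissible. This gives $g\in\mathcal G_K$ with $\mathcal C_{\Lambda_n}(g)\le\omega_n^0/r_n+\varepsilon$. The set $\mathcal G_K$ is totally bounded in $C^1$, and the cost is Lipschitz on it uniformly over admissible measures. So for large $n$ some candidate $g\in\mathcal G_K$ has cost at most $\omega_n^0/r_n+2\varepsilon$.

For this candidate, $U'=Y(w)/(\hat aM)$ has the form in Lemma 2, with $m(X)$ absorbed into $D$. So does $Y/(\hat aM)$. We have $|G|\le CM_n\{(|U|\wedge1)+(|D/M_n|\wedge1)\}$ and
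$$\mathbb E[|U|\wedge1\mid X]\le b_n/M_n+\{\mathbb P(|Z|>b_n\mid X)\,\mathbb E[U^2\wedge1\mid X]\}^{1/2}.$$
Hence $\|\mu_w\|_2=o(M_n\sqrt{v_n})$, and (12) gives the same for $\hat\mu_w$. The calculation in (9) then yields $\|\psi\|_2\le M_n\sqrt{v_n}\{\|g\|_{2,\Lambda_n}+o(1)\}$.

With $U'=Y/(\hat aM)$ and $n$ large,
$$\bar\rho\le|1-g'(U')|+(K/\ell)\,1\{|U'|\ge1/(2K)\}.$$
The indicator has expectation $O(v_n)$, so Lemma 2 gives $\|\bar\rho\|_q\le v_n^{1/q}\{\|1-g'\|_{q,\Lambda_n}+o(1)\}$. By (13), $\hat\chi\le\omega_n^0+(2\varepsilon+o(1))r_n$. Since $c_sr_n\le\omega_n\le\omega_n^0\le2r_n$ and $\varepsilon$ is arbitrary, the first two claims follow.

If $Z$ is independent of $X$, average the function $g$ in (7) over $x$. Jensen's inequality shows that its cost does not increase, which proves the last claim. ∎

## 3 Application to power tails

### 3.1 Rates and constants

**Assumption 3.** Assumption 2(a) holds. As $y\to\infty$, the conditional density of $Y_*$ at $m(x)\pm y$ equals $c_\pm(x)y^{-1-1/\xi_\pm(x)}(1+o(1))$, uniformly in $x$. The functions $c_\pm\ge0$ are bounded, and $\xi_\pm$ are bounded away from zero and infinity. The essential supremum $\xi$ of $\xi_\pm(X)$ on $\{c_\pm(X)>0\}$, taken over both signs, exceeds $\max(1/2,1/s)$.

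No continuity of the tail index in time or covariates is required. Put $\alpha=1/\xi$ and $c_\alpha=\alpha(2-\alpha)/2$. Define the admissible measure $\Lambda_\alpha(du)=c_\alpha u^{-1-\alpha}du$ on $(0,\infty)$, and set
$$\kappa(\xi,s)=\inf_{g(0)=0}\mathcal C_{\Lambda_\alpha}(g),\qquad\beta(\xi,s)=\frac{1-1/s}{1+2\xi-2/s}.$$

**Theorem 3.** *Under Assumption 3,*
$$R_n(\mathcal P_*)\sim\omega_n^0\sim\kappa(\xi,s)\,r_n=n^{-\beta(\xi,s)+o(1)} .$$
*If also $\|m(X)\|_{s\wedge2}<\infty$ and (11)–(12) hold, the interval of Section 2.2 attains this bound. With $\nu=1/(2\xi)$,*
$$\kappa(\xi,\infty)=\Big\{\Big(\xi+\frac12\Big)\Big(1+\frac1\xi\Big)^{2\xi-1}\Big\}^{1/(2\xi+1)},\qquad\kappa(\xi,2)^2=\frac{\pi^2\,\nu^{1-\nu}(1-\nu)^\nu}{4^\nu\,\Gamma(\nu+\frac12)^2\sin\pi\nu}.$$

*Proof.* Assumption 2(b) is immediate. On the labels $(x,\pm)$, let $\Pi_M$ be the probability measure proportional to $c_\pm(x)(a(x)M)^{-1/\xi_\pm(x)}P_X(dx)$, and let $N(M)$ be its normalizing constant. For every $\varepsilon>0$ we have $N(M)\ge cM^{-\alpha-\varepsilon/2}$, while labels with $1/\xi_\pm>\alpha+\varepsilon$ contribute $O(M^{-\alpha-\varepsilon})$. So $1/\xi_\pm\to\alpha$ in $\Pi_M$-probability.

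Fix $\delta>0$. On $\{u\ge\delta\}$, the law of the label and $|Z|/M$, divided by $N(M)$, is therefore within $o(1)$ of $\Pi_M\otimes u^{-1-\alpha}du$ in total variation. Hence $\mathbb P(|Z|>M)\sim N(M)/\alpha$ is regularly varying with index $-\alpha$. Karamata's theorem gives $v(M)\sim N(M)/c_\alpha$. This verifies Assumption 2(c) and the growth condition in Theorem 2(ii), and (3) gives the exponent of $r_n$.

Both $\Lambda_n$ and $\Pi_{M_n}\otimes\Lambda_\alpha$ integrate $u^2\wedge1$ to one. So their integrals of $u^2$ over $\{|u|<\delta\}$ also differ by $o(1)$. Their costs thus differ by $o(1)$, uniformly over functions with sections in $\mathcal G_K$.

Average the half-line sections $\pm g(x,\pm\,\cdot)$ of the function in (7) over $\Pi_{M_n}$. Jensen's inequality gives $\liminf\omega_n/r_n\ge\kappa$. Conversely, apply Lemma 1 and (4) to $\Lambda_\alpha$, and extend the resulting function as an odd function. This gives $\limsup\omega_n^0/r_n\le\kappa$. Theorems 1 and 2 now give the first two assertions.

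*The case $s=\infty$.* Let $g(u)=\min(u,\lambda^2/u)$ and $h=(1+\alpha)g/\lambda^2$. Then $h\le(1+\alpha)/u$, with equality for $u\ge\lambda$. Hence $t_h\le1$, with equality wherever $1-g'>0$. Direct integration gives
$$\|g\|_2^2=\frac{2\alpha}{2+\alpha}\lambda^{2-\alpha},\qquad\|1-g'\|_1=\frac{(2-\alpha)(1+\alpha)}{2+\alpha}\lambda^{-\alpha}.$$
Choose $\lambda^{2+\alpha}=2\alpha(1+\alpha)^2/(2+\alpha)$, so that $\|h\|_2=1$. Then (4) is an equality. So $g$ is optimal and $\kappa=(1+\alpha)\lambda^{-\alpha}$, which is the stated value.

*The case $s=2$.* Let $E=\inf_g(\|g\|_2^2+\|1-g'\|_2^2)$. Finite cost forces $g(0+)=0$. Write $f(u)=c_\alpha u^{-1-\alpha}$. In $L^2(\Lambda_\alpha)^2$, the pairs $(-\varphi'/f,\varphi/f)$ with $\varphi\in C_c^\infty(0,\infty)$ have as orthogonal complement the square-integrable pairs $(k,-k')$. Projecting $(g,1-g')$ gives
$$E=\sup_\varphi\Big\{2\int\varphi\,du-c_\alpha^{-1}\int(\varphi^2+\varphi'^2)\,u^{1+\alpha}du\Big\}.$$
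The quadratic term is the radial $H^1$ form in dimension $2+\alpha>2$, for which $C_c^\infty(0,\infty)$ is a core. Let $\tilde\varphi$ be the Hankel transform of order $\nu=\alpha/2$ of $u^\nu\varphi$. The quadratic integral equals $\int(1+y^2)\tilde\varphi(y)^2y\,dy$. Weber's integral (Watson, 1944, §13.24) gives
$$\int_0^\infty u^{-\nu}J_\nu(yu)\,du=b_\nu y^{\nu-1},\qquad b_\nu=\frac{\sqrt\pi}{2^\nu\Gamma(\nu+1/2)}.$$
Its partial integrals are $O(y^{\nu-1})$, so Hankel inversion and dominated convergence yield $\int\varphi=b_\nu\int\tilde\varphi(y)y^\nu dy$. Maximizing pointwise in $y$,
$$E=c_\alpha b_\nu^2\int_0^\infty\frac{y^{2\nu-1}}{1+y^2}\,dy=\frac{\pi c_\alpha b_\nu^2}{2\sin\pi\nu}.$$
Finally, $(A_1+A_2)^2=\inf_{0<t<1}\{A_1^2/t+A_2^2/(1-t)\}$ for $A_1,A_2\ge0$. The rescaling $g\mapsto\lambda g(\cdot/\lambda)$ with $\lambda^2=t/(1-t)$ shows that $\kappa^2=E\inf_tt^{-\nu}(1-t)^{\nu-1}$. The infimum is attained at $t=\nu$. ∎

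**Table I: Rate exponents and efficiency constants**

| $\xi$ | Exponent from outcome tails alone | $\beta(\xi,2)$ | $\kappa(\xi,2)$ | $\beta(\xi,\infty)$ | $\kappa(\xi,\infty)$ |
|---|---|---|---|---|---|
| 0.8 | 1/5 | 5/16 | 1.52 | 5/13 | 1.33 |
| 1 | no mean | 1/4 | 1.57 | 1/3 | 1.44 |
| 2 | no mean | 1/8 | 1.47 | 1/5 | 1.53 |

For a balanced experiment with a standard Cauchy baseline, $v(M)\sim8/(\pi M)$. Therefore
$$R_n\sim\sqrt{2\pi zB}\;n^{-1/4}\quad(s=2),\qquad R_n\sim\Big(\frac{192\,z^2B}{\pi^2n}\Big)^{1/3}\quad(s=\infty).$$
For bounded effects, the optimal transformation leaves moderate outcomes unchanged and gives larger ones an inverse-square weight. This shape is the same for every $\xi>1/2$; only the threshold changes.

### 3.2 Limits of double robustness

With bounded outcomes, the product of the two nuisance errors is the optimal remainder when nothing else is known about the nuisances (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). I adopt their formulation.

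Fix $\xi>\max(1/2,1/s)$, $\alpha=1/\xi$, $\varepsilon_e\in(0,1/2-\eta]$ and $\varepsilon_F\in(0,1]$. Given $\hat e\in[\eta,1-\eta]$ and $\hat F_w$, let $\mathcal Q$ be the class of laws with $X\in[0,1]$ that satisfy Assumption 1 and, for both arms and all $y$,
$$\mathbb P(|Y(w)|>|y|)\le2(1+|y|)^{-\alpha}, \tag{15}$$
$$\|\hat e-e\|_2\le\varepsilon_e,\qquad\|\hat F_w(y\mid X)-F_w(y\mid X)\|_2\le\varepsilon_F(1+|y|)^{-\alpha}.$$
Write $\epsilon=\varepsilon_e\varepsilon_F$ and
$$\mathcal D(\epsilon)=\begin{cases}\epsilon,&\xi<1,\\ \epsilon\log(1/\epsilon),&\xi=1,\\ \epsilon^{(1-1/s)/(\xi-1/s)},&\xi>1.\end{cases}$$

**Theorem 4.** *For all such nuisance estimates, $R_n(\mathcal Q)\le C\{n^{-\beta(\xi,s)}+\mathcal D(\epsilon)\}$. Conversely, let $\hat e=1/2$ and $\hat F_w(y\mid x)=1-(1+y)^{-\alpha}$ for $y\ge0$, and suppose $\varepsilon_F\ge n^{-(\xi-1/s)/(1+2\xi-2/s)}$. Then, for large $n$,*
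$$R_n(\mathcal Q)\ge c\{n^{-\beta(\xi,s)}+\mathcal D(\epsilon)\}.$$
*The constants depend only on $\xi,s,B,\eta,p$.*

*Proof.* Put $I(M)=\int_0^M(1+y)^{-\alpha}dy$ and $M_\epsilon=\epsilon^{-1/(1-\alpha/s)}$. Then $\epsilon I(M_\epsilon)\asymp\mathcal D(\epsilon)$ and $M_\epsilon^{-\alpha/q}=\epsilon M_\epsilon^{1-\alpha}\le C\mathcal D(\epsilon)$.

For the upper bound, average the augmented score with $G(x,y)$ equal to $y$ clipped to $[-M,M]$, where $M\ge1$. Hölder's inequality and (15) bound the clipping bias by $CM^{-\alpha/q}$. Integration by parts gives $\|\hat\mu_w-\mu_w\|_2\le2\varepsilon_FI(M)$. So (14) is $O(\epsilon I(M))$. Since $I(M)\le CM^{1-\alpha/2}$, also $\|\psi\|_2\le CM^{1-\alpha/2}$. Chebyshev's inequality gives
$$R_n(\mathcal Q)\le C\{M^{-\alpha/q}+M^{1-\alpha/2}n^{-1/2}+\epsilon I(M)\}.$$
Take $M=M_\epsilon\wedge n^{1/(2+\alpha-2\alpha/s)}$.

For the lower bound, let $X$ be uniform, and write $F$ and $f$ for the distribution function and density of $\hat F_w$. Use (8) around this baseline, with $e=1/2$ and a small fixed $\zeta$. Here $\gamma_n\asymp n^{-(\xi-1/s)/(1+2\xi-2/s)}$. The two laws change $f$ by a relative amount $O(\zeta\gamma_n)$, so they belong to $\mathcal Q$. This gives the term $n^{-\beta}$.

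For the other term, let
$$\varphi(y)=c_0(1+y)^{-\alpha}(y\wedge1)(1-y/M_\epsilon)_+,\qquad y\ge0 .$$
For small $c_0$ we have $|\varphi'|\le f/2$. Also $\int\varphi\asymp c_0I(M_\epsilon)$ and $\|\varphi/f\|_{L^s(f)}\le Cc_0/\epsilon$.

In a first model, take $e=1/2$, $F_1=F-2\epsilon\varphi$ and $F_0=F+2\epsilon\varphi$, coupled by quantiles. Lemma 3 places this model in $\mathcal Q$ when $c_0$ is small. Its effect is $\theta_1=4\epsilon\int\varphi\ge c\mathcal D(\epsilon)$.

The alternatives have no effect and use random cells, as in Robins and Ritov (1997). Divide $[0,1]$ into $J$ equal cells, and let $\sigma(x)$ be an independent fair sign on each. Take $e=1/2+\varepsilon_e\sigma$, and let $Y(0)=Y(1)$ have conditional distribution function $F-\varepsilon_F\sigma\varphi$. Every realization belongs to $\mathcal Q$. Averaging over a sign,
$$\mathbb E_\sigma\big[(\tfrac12\pm\varepsilon_e\sigma)(f-\varepsilon_F\sigma\varphi')\big]=\tfrac12(f\mp2\epsilon\varphi').$$
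These are the treated and control densities of the first model. The mixture and the first model therefore generate the same data law unless two observations share a cell. That event has probability at most $n^2/J$. Choose $J$ with $n^2/J<1-2p$. No test then has both errors at most $p$, so $R_n(\mathcal Q)\ge\theta_1/2$. ∎

The product rule thus fails exactly when the tail bound permits infinite means. Even so, $\epsilon=O(n^{-1/2})$ makes $\mathcal D(\epsilon)$ negligible relative to $n^{-\beta}$ for every $\xi$ considered here.

## 4 Conclusion

A moment bound on the individual effect supports an efficiency theory for the ATE without outcome moments. Around the unimodal baselines of Assumption 2, the variational problem (2) replaces Hahn's bound, with the exact constant. With a known propensity score or adequate nuisance estimates, one interval is asymptotically valid for all outcome laws, and it is efficient for the heterogeneous power tails of Theorem 3.

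The efficiency results concern effects with lighter tails than the baseline, so both arms share its dominant tail. When treatment changes that tail, the coverage result in Theorem 2(i) still applies under its stated conditions, but no efficiency claim is made. Unknown $(s,B)$, multimodal baselines and dependent observations remain open.
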